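# A cutting-plane algorithm adapted to singular values for variational inequalities over the solution set of the split variational inequality and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strongly monotone variational inequality over the solution set of a split variational inequality and fixed point problem, with cost mapping $F$ and linear operator $A$. Under the assumptions of a recent theorem of Anh, we give a strongly convergent algorithm together with bounds on its error and on its number of operator evaluations. The algorithm solves convex subproblems exactly, and their cost is not counted. Suppose that the singular values of $A$ are $O(m^{-\alpha})$, that $F$ satisfies a matching compactness condition (for example $F=0$), and that a Hölder-type condition with exponent $\theta\in(0,1]$ holds. With a small constant step size, the error after $k$ evaluations is then $O(k^{-(\alpha+1/2)\theta/(2-\theta)})$. A version that needs only the demicontractivity constant loses a power of $\log k$. For $F=0$ and singular values of exact order $m^{-\alpha}$, no deterministic or randomized method has a better worst-case order. For $F=0$ and any bounded $A$, the number of evaluations is optimal under the Hölder-type condition up to logarithmic factors.

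*Key words and phrases:* Variational inequality, split variational inequality and fixed point problem, demicontractive mapping, singular values, cutting planes.

*2020 Mathematics Subject Classification:* 49J40, 90C33, 47J25, 90C60.

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between nonzero real Hilbert spaces, and let $C\subset\mathcal H_1$ be nonempty, closed and convex. Given $F:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$, the split variational inequality and fixed point problem asks for a point of
$$\Omega=\{x\in \mathrm{Sol}(C,F):Ax\in\mathrm{Fix}(T)\},$$
where $\mathrm{Sol}(C,F)=\{x\in C:\langle F(x),z-x\rangle\ge0\ \ \forall z\in C\}$. A strongly monotone mapping $S:\mathcal H_1\to\mathcal H_1$ selects one such point:
$$\text{Find }x^*\in\Omega\text{ such that }\langle S(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.1}$$

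Hai, Van and Anh [11] solved (1.1) by a subgradient extragradient method. Anh [1] then considered the scheme
$$\begin{cases}y^n=x^n+\delta_nA^*(T(Ax^n)-Ax^n),\\ z^n=P_C(y^n-\mu_nF(y^n)),\\ t^n=z^n-\mu_n(F(z^n)-F(y^n)),\\ x^{n+1}=t^n-\varepsilon_nS(t^n),\end{cases}\tag{1.2}$$
with self-adaptive $\delta_n,\mu_n$, and with $\varepsilon_n\to0$, $\sum\varepsilon_n=\infty$. By [1, Theorem 3.1], it converges strongly under the assumptions $(A_1)$–$(A_4)$ recalled in Section 3. The only constant of the problem that it uses is the demicontractivity constant of $T$.

That theorem gives no rate, and (1.2) cannot be very fast. For large $n$ we have $\|t^n-x^*\|\le\|x^n-x^*\|$ by [1, (3.15)], so $\varepsilon_n\|S(t^n)\|\le\|x^n-x^*\|+\|x^{n+1}-x^*\|$. Hence the iterates of (1.2) satisfy
$$\sum_n\|x^n-x^*\|=\infty\quad\text{whenever }S(x^*)\ne0.\tag{1.3}$$
On such a problem their error is not $O(n^{-p})$ for any $p>1$.

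Several related results are known. Cegielski, Gibali, Reich and Zalas [5] prove norm convergence of outer approximation methods for split constraints, assuming a closed range and bounded regularity. Barros, Guigues, Behling and Santos [2] obtain rates for Halpern iterations in Euclidean spaces under Hölder error bounds. For hierarchical problems that are monotone at both levels, Boţ, Chenchene, Csetnek and Hulett [4] obtain inner residuals of order $k^{-\delta}$, $0<\delta<1$, under summability and boundedness conditions.

None of these results exploits a decay of the singular values $s_m(A)$, which occurs for the usual integral operators. For linear equations, conjugate gradient methods are known to profit from such a decay [12]. We show that a gain is also possible for the nonlinear problem (1.1).

* Under exactly the assumptions of [1], our algorithm converges strongly. Theorem 3.1 also bounds its error and its number of evaluations.
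* Let $s_m(A)=O(m^{-\alpha})$, let $F$ satisfy a matching condition, and let the step size be a small constant. After $k$ evaluations the residual is $o(k^{-\alpha-1/2})$. Under a Hölder-type condition with exponent $\theta$, the error is $O(k^{-(\alpha+1/2)\theta/(2-\theta)})$. Neither $\alpha$ nor $\theta$ is an input (Corollary 3.1).
* For $F=0$, Theorem 3.2 gives a lower bound for each fixed $A$. It matches this error bound when $s_m(A)\asymp m^{-\alpha}$. For arbitrary $A$ it matches our count of evaluations up to logarithms of the residual tolerance (Corollary 3.2).

Taking $A=I$ on an infinite-dimensional space in the lower bound shows that a guarantee depending on $A$ only through $\|A\|$ has exponent at most $\theta/(4-2\theta)$. Our exponent is $1+2\alpha$ times as large. In exchange, the algorithm stores cuts and solves convex subproblems, so a step costs more arithmetic than a step of (1.2).

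The construction uses several earlier ideas. Cuts are accumulated as in Bauschke, Chen and Wang [3], and levels are searched as in bundle-level methods [14]. The subproblem (2.1) is a regularized form of the inscribed ellipsoid problem of Tarasov, Khachiyan and Erlikh [16], and Lemma 2.2 adapts their volume argument. Programs of the same form occur in machine learning [7], where determinants also yield spectral mistake bounds [6]. Our contribution is a version of these tools that works in infinite dimensions without knowledge of $A$, its application to (1.1), and the matching lower bound.

Section 2 contains the auxiliary lemmas. Section 3 presents the algorithm and the upper and lower bounds. Section 4 gives two examples.

## 2. Preliminaries

For a nonempty closed convex set $K$ in a Hilbert space, the metric projection satisfies
$$\|z-P_K(y)\|^2\le\|z-y\|^2-\|P_K(y)-y\|^2\quad\forall z\in K.$$
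We use this projection inequality without further comment. The letter $c$ denotes positive constants that may change from line to line.

**Definition 2.1.** A mapping $S$ is *$\eta$-strongly monotone*, where $\eta>0$, if $\langle S(x)-S(y),x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$.

A mapping $F$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

A mapping $T$ with $\mathrm{Fix}(T)\neq\emptyset$ is *$\gamma$-demicontractive*, where $\gamma\in[0,1)$, if $\|T(u)-p\|^2\le\|u-p\|^2+\gamma\|T(u)-u\|^2$ for all $u$ and all $p\in\mathrm{Fix}(T)$. Equivalently,
$$\langle u-T(u),u-p\rangle\ge\tfrac{1-\gamma}2\|u-T(u)\|^2.$$
It is *demi-closed at zero* if $u^n\rightharpoonup u$ and $u^n-T(u^n)\to0$ imply $u\in\mathrm{Fix}(T)$.

**Definition 2.2.** For a nonempty bounded set $\mathcal G\subset\mathcal H_1$ and integers $m,N\ge1$, put
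$$v_m(\mathcal G)=\sup_{g_1,\dots,g_m\in\mathcal G}\big(\det[\langle g_i,g_j\rangle]\big)^{1/(2m)},\qquad e_N(\mathcal G)=\sup_{m\ge1}2^{-N/m}\frac{v_m(\mathcal G)}{\sqrt m}.$$
Let $\mathcal G_A=\{A^*\psi:\|\psi\|\le1\}$ and
$$s_m(A)=\sup_{V\subset\mathcal H_2,\ \dim V=m}\ \min_{\psi\in V,\ \|\psi\|=1}\|A^*\psi\|,$$
with $s_m(A)=0$ if $m>\dim\mathcal H_2$.

For compact $A$, the $s_m(A)$ are the usual singular values. Apart from the factor $m^{-1/2}$, the formula for $e_N$ is modelled on the estimate for entropy numbers in [10].

**Lemma 2.1.** *The sequence $e_N(\mathcal G)$ is nonincreasing, and the following hold.*

*(i) If $v_m(\mathcal G)=O(m^{-\alpha})$ with $\alpha\ge0$, then $e_N(\mathcal G)=O(N^{-\alpha-1/2})$. This applies to every bounded set with $\alpha=0$, and to $\mathcal G_A$ if $s_m(A)=O(m^{-\alpha})$.*

*(ii) If $\mathcal G$ lies in a subspace of dimension $d\ge1$, then $e_N(\mathcal G)=O(2^{-N/d})$.*

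*(iii) For all integers $j,M\ge1$, we have $e_{jM}(\mathcal G_A)\le\max\{2^{-j}\|A\|,\ s_M(A)/\sqrt M\}$.*

**Proof.** Monotonicity is clear. Hadamard's inequality gives $v_m(\mathcal G)\le\sup_{g\in\mathcal G}\|g\|$. The $i$-th singular value of the restriction of $A^*$ to an $m$-dimensional subspace is at most $s_i(A)$. Hence
$$v_m(\mathcal G_A)\le(s_1(A)\cdots s_m(A))^{1/m}.$$
Part (i) now follows from $m!\ge(m/e)^m$ and $2^{-N/m}m^{-a}\le N^{-a}\sup_{u>0}2^{-u}u^a$. Part (ii) holds because $v_m=0$ for $m>d$.

For (iii), if $m\le M$ then $2^{-jM/m}v_m(\mathcal G_A)\le2^{-j}\|A\|$. If $m>M$, then
$$2^{-jM/m}v_m(\mathcal G_A)\le(2^{-j}\|A\|)^{M/m}s_M(A)^{1-M/m}\le\max\{2^{-j}\|A\|,s_M(A)\}.$$
Dividing by $\sqrt m$ gives the claim. ■

Let $\mathcal X$ be the set of positive definite self-adjoint operators $X$ on $\mathcal H_1$ such that $X-I$ has finite rank. Put
$$\Psi(X)=\operatorname{tr}(X-I)-\log\det X\ge0.$$
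We write $g\otimes g$ for the operator $x\mapsto\langle g,x\rangle g$. Given a bounded closed convex set $Z$, a point $w$, a number $\tau>0$ and pairs of vectors $(g_i,z_i)$, $1\le i\le l$, consider the problem
$$\begin{aligned}&\text{minimize }\ J(z,X)=\tau^{-1}\|z-w\|^2+\Psi(X)\ \text{ over }z\in Z,\ X\in\mathcal X\\ &\text{subject to }\ \sqrt{\tau\langle g_i,Xg_i\rangle}\le\langle g_i,z_i-z\rangle,\quad 1\le i\le l.\end{aligned}\tag{2.1}$$

Let $E=\operatorname{span}\{g_i\}$. Replacing $X$ by $P_EXP_E+P_{E^\perp}$ preserves the constraints and, by Fischer's determinant inequality, does not increase $\Psi$. Thus $X$ may be sought as a matrix of order at most $l$. The problem is convex in $(z,X^{1/2})$. Since $Z$ is weakly compact and the matrix sublevel sets of $\Psi$ are compact, it has a solution whenever it is feasible.

The next lemma shows that a cut through the minimizer raises the optimal value by an absolute constant.

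**Lemma 2.2.** *Let $(z,X)$ solve (2.1). Let $(z',X')$ be feasible for (2.1), and suppose that $\sqrt{\tau\langle g,X'g\rangle}\le\langle g,z-z'\rangle$ for some $g\ne0$. Then*
$$J(z',X')\ge J(z,X)+2\log\tfrac98.$$

**Proof.** Put $d=(z-z')/\sqrt\tau$ and $z''=(z+z')/2$. We regard all operators as matrices on a finite-dimensional subspace containing $d$, $g$, the $g_i$, and the ranges of $X-I$ and $X'-I$. Write $X'=X^{1/2}H^2X^{1/2}$ with $H$ positive definite, and let $\nu$ be the least eigenvalue of $H$.

Put $a_i=\langle g_i,z_i-z\rangle$, $a_i'=\langle g_i,z_i-z'\rangle$ and $\hat g_i=\sqrt\tau X^{1/2}g_i$. Feasibility means that $\|\hat g_i\|\le a_i$ and $\|H\hat g_i\|\le a_i'$. Also,
$$\tau^{-1}\|z''-w\|^2=\tfrac1{2\tau}\big(\|z-w\|^2+\|z'-w\|^2\big)-\tfrac14\|d\|^2.\tag{2.2}$$
Since $(z,X)$ is optimal, it suffices to find $X''$ such that $(z'',X'')$ is feasible and
$$J(z'',X'')\le\tfrac12\big(J(z,X)+J(z',X')\big)-\log\tfrac98.\tag{2.3}$$

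**Case 1.** $\nu\le\frac12$. Take $X''=X^{1/2}\big(\frac{I+H}2\big)^2X^{1/2}$. It is feasible because $\|\frac12(\hat g_i+H\hat g_i)\|\le\frac12(a_i+a_i')$. Moreover $X''\preceq\frac12(X+X')$. If $\nu_j$ are the eigenvalues of $H$, then
$$\frac{\det X''}{\sqrt{\det X\det X'}}=\prod_j\frac{(1+\nu_j)^2}{4\nu_j}\ge\frac{(1+\nu)^2}{4\nu}\ge\frac98.$$
Together with (2.2), this gives (2.3).

**Case 2.** $\nu>\frac12$. Take $Y=X^{1/2}HX^{1/2}$ and $X''=Y+\frac14d\otimes d$. It is feasible because
$$\tau\langle g_i,X''g_i\rangle=\langle\hat g_i,H\hat g_i\rangle+\tfrac14(a_i-a_i')^2\le a_ia_i'+\tfrac14(a_i-a_i')^2=\Big(\frac{a_i+a_i'}2\Big)^2.$$
We have $Y\preceq\frac12(X+X')$ and $\det Y=\sqrt{\det X\det X'}$. The rank-one term adds $\frac14\|d\|^2$ to the trace, and the last term of (2.2) cancels it. Since $X'\succeq\nu Y$,
$$\nu\langle g,Yg\rangle\le\langle g,X'g\rangle\le\langle g,d\rangle^2\le\langle g,Yg\rangle\langle d,Y^{-1}d\rangle.$$
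Hence $\det X''=\det Y\,\big(1+\frac14\langle d,Y^{-1}d\rangle\big)\ge\frac98\det Y$, and (2.3) follows. ■

**Lemma 2.3.** *Let $\mathcal G_1,\mathcal G_2$ be nonempty and bounded, and let $g_1,\dots,g_l\in\mathcal G_1\cup\mathcal G_2$. Let $\rho>0$ satisfy $\rho\ge l\max\{e_N(\mathcal G_1),e_N(\mathcal G_2)\}^2$. Then some $X\in\mathcal X$ satisfies $\Psi(X)\le N\log16$ and $\langle g_i,Xg_i\rangle\le\rho$ for all $i$.*

**Proof.** For $\lambda\in[0,\infty)^l$, put
$$U_\lambda=I+\sum_i\lambda_i\,g_i\otimes g_i,\qquad f(\lambda)=\log\det U_\lambda-\rho\sum_i\lambda_i.$$
Since $f(\lambda)\to-\infty$ as $|\lambda|\to\infty$, there is a maximizer $\lambda$. Let $X=U_\lambda^{-1}$. The optimality conditions give $\langle g_i,Xg_i\rangle\le\rho$, with equality when $\lambda_i>0$. Therefore $\operatorname{tr}(X-I)=-\rho\sum_i\lambda_i$, and $\Psi(X)=f(\lambda)$.

By Definition 2.2, the Gram determinant of $m\le l$ vectors from one of the two sets is at most $4^N(me_N^2)^m\le4^N\rho^m$. By Fischer's inequality, the Gram determinant $\Gamma_Q$ of any subfamily $(g_i)_{i\in Q}$ is at most $16^N\rho^{|Q|}$. Expansion in principal minors gives
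$$\det U_\lambda=\sum_{Q\subset\{1,\dots,l\}}\Gamma_Q\prod_{i\in Q}\lambda_i\le16^N\prod_i(1+\rho\lambda_i)\le16^Ne^{\rho\sum_i\lambda_i}.$$
Thus $f(\lambda)\le N\log16$. ■

**Lemma 2.4.** *Let $K$ be closed and convex, let $p\in K$, and put $\Delta(y)=\big(\|y-p\|^2-\operatorname{dist}(y,K)^2\big)^{1/2}$. Then $\|P_K(y)-p\|\le\Delta(y)$, and $\Delta$ is $1$-Lipschitz. For each $v$, the function $t\mapsto\Delta(p+tv)$ is nondecreasing on $[0,\infty)$.*

**Proof.** The first claim is the projection inequality. With $w=P_K(y)$ and $w'=P_K(y')$, we have
$$\begin{aligned}\Delta(y')^2&=\|y-p\|^2-\|y-w'\|^2+2\langle y'-y,w'-p\rangle\\ &\le\Delta(y)^2-\|w'-w\|^2+2\langle y'-y,w'-w\rangle+2\langle y'-y,w-p\rangle\\ &\le\big(\Delta(y)+\|y'-y\|\big)^2.\end{aligned}$$
Finally, $\Delta(p+tv)^2=\max_{z\in K}\{2t\langle v,z-p\rangle-\|z-p\|^2\}$. This function of $t$ is convex, nonnegative and zero at $t=0$, so it is nondecreasing on $[0,\infty)$. ■

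## 3. The algorithm and convergence analysis

We suppose that $\Omega\ne\emptyset$ and keep the assumptions of [1].

$(A_1)$: $S$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous.

$(A_2)$: $F$ is $L$-Lipschitz continuous, and pseudomonotone on $C$.

$(A_3)$: If $x^n\rightharpoonup\bar x$ and $y^n\rightharpoonup\bar y$, then $\limsup_n\langle F(x^n),y-y^n\rangle\le\langle F(\bar x),y-\bar y\rangle$ for all $y$.

$(A_4)$: $T$ is $\gamma$-demicontractive and demi-closed at zero.

Then $\Omega$ is closed and convex, and (1.1) has a unique solution $x^*$. For $x\in C$, define the regularized gap [9] and the residual by
$$G(x)=\max_{z\in C}\big\{\langle F(x),x-z\rangle-\tfrac12\|x-z\|^2\big\},\qquad R(x)=\max\{G(x),\|Ax-T(Ax)\|\}.$$

A *modulus* is a concave nondecreasing function $\omega$ on $[0,\infty)$ that is positive on $(0,\infty)$ and satisfies $\omega(t)\to\omega(0)=0$ as $t\to0$. Concavity gives $\omega(\lambda t)\ge\lambda\omega(t)$ for $0\le\lambda\le1$.

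Our estimates use a variational source condition in the sense of [13]. As in regularization theory [8], such a condition always holds with some modulus.

**Lemma 3.1.** *There is a modulus $\omega$ such that*
$$\langle S(x^*),x^*-x\rangle\le\tfrac\eta4\|x-x^*\|^2+\omega(R(x))\quad\forall x\in C.\tag{3.1}$$

**Proof.** Let $\omega_0(t)$ be the supremum of $\langle S(x^*),x^*-x\rangle-\frac\eta4\|x-x^*\|^2$ over $x\in C$ with $R(x)\le t$. Then $0\le\omega_0\le b:=\|S(x^*)\|^2/\eta$.

Suppose that $\omega_0(t)\not\to0$ as $t\to0$. Then there are $\zeta>0$ and a bounded sequence $p^k\in C$ with $R(p^k)\to0$ and $\langle S(x^*),x^*-p^k\rangle\ge\zeta$. We may assume that $p^k\rightharpoonup\bar x\in C$. By $(A_4)$, $A\bar x\in\mathrm{Fix}(T)$. For $z\in C$ and $0<s\le1$,
$$s\langle F(p^k),p^k-z\rangle-\tfrac{s^2}2\|p^k-z\|^2\le G(p^k).$$
Divide by $s$, let $k\to\infty$, and then let $s\to0$. This gives $\liminf_k\langle F(p^k),z-p^k\rangle\ge0$, so $\bar x\in\mathrm{Sol}(C,F)$ by $(A_3)$. Thus $\bar x\in\Omega$ and $\langle S(x^*),x^*-\bar x\rangle\ge\zeta$, which contradicts (1.1).

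Hence $\omega_0(t)\to0$, and $\omega(t)=t+\inf_{s>0}\{\omega_0(s)+bt/s\}$ is a modulus with $\omega\ge\omega_0$. ■

The algorithm maintains a closed convex set $K$ with $\Omega\subset K\subset C$, and a step size $\mu$. Both are shared by the following two procedures. In iteration $n$, the procedures use the points $y^n,w^n$ and the tolerance $r_n$ defined in Algorithm 3.1.

**Procedure Test$(z)$**, for $z\in C$.

1. Compute $u=Az-T(Az)$. If $\frac{1-\gamma}2\|u\|\ge r_n$, return $g=A^*u/\|u\|$.
2. Compute $\tilde z=P_C(z-\mu F(z))$. While $2\mu\|F(z)-F(\tilde z)\|>\|z-\tilde z\|$, halve $\mu$ and recompute $\tilde z$.
3. If $\langle F(\tilde z),z-\tilde z\rangle\ge r_n$, return $g=F(\tilde z)$. Otherwise accept $z$.

**Procedure Search$(h)$**, for $h>0$. Let
$$B_h=\{z:\|z-y^n\|^2\le\|w^n-y^n\|^2+h\}.$$
For $N=1,2,4,\dots$, start with an empty list of pairs and repeat the following $17N$ times.

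1. If $K\cap B_h=\emptyset$, stop and report "empty".
2. Solve (2.1) for the current list, with $Z=K\cap B_h$, $w=w^n$ and $\tau=h/N$. Let $(z,X)$ be a solution.
3. Call Test$(z)$. If $z$ is accepted, stop and return $z$. Otherwise append $(g,z)$ to the list and replace $K$ by $\{p\in K:\langle g,z-p\rangle\ge r_n\}$.

**Algorithm 3.1.**

**Step 0.** Choose a nonincreasing sequence $\{\varepsilon_n\}\subset(0,1]$ with $\sum\varepsilon_n^2=\infty$. Put $r_n=\exp(-\sum_{i<n}\varepsilon_i^2)$.

**Step 1.** Take $x^0\in\mathcal H_1$, $K=K_0=C$, $\mu=1$ and $n=0$.

**Step 2.** Compute $y^n=x^n-\varepsilon_nS(x^n)$ and $w^n=P_{K_n}(y^n)$.

**Step 3.** Call Search$(h)$ for $h=r_n^2,2r_n^2,4r_n^2,\dots$ until it returns a point $t$. Let $h_n$ be the last value of $h$.

**Step 4.** Put $h^-=0$ and $h^+=h_n$. While $h^+-h^->\varepsilon_n^2h_n/32$, call Search$(h)$ with $h=(h^-+h^+)/2$. If it returns a point, replace $t$ by this point and set $h^+=h$. Otherwise set $h^-=h$.

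**Step 5.** Put $t^n=t$, $K_{n+1}=K$ and $x^{n+1}=P_{K_{n+1}}(y^n)$. Increase $n$ by one and return to **Step 2**.

Let $k_n$ be the number of calls of Test in iterations $0,\dots,n$, so that $k_n\ge n+1$. These iterations evaluate each of $S,A,A^*,T$ at most $k_n$ times. They evaluate $F$ at most $2k_n+O(1)$ times, because $\mu$ is halved only finitely often (Step 1 of the proof below). The subproblems involve none of these mappings.

**Theorem 3.1.** *Let $(A_1)$–$(A_4)$ hold and let $\Omega\ne\emptyset$. Suppose that*
$$\varepsilon_n\le\frac{\eta}{3+2\kappa^2}\quad\text{for all large }n,\tag{3.2}$$
*which is automatic if $\varepsilon_n\to0$. Then Algorithm 3.1 is well defined, and $\{x^n\}$ and $\{t^n\}$ converge strongly to $x^*$.*

*More precisely, let $\omega$ be any modulus satisfying (3.1), and put $c_0=\max\{2/(1-\gamma),4L\}$. There are constants $\Lambda,c>0$ and a bounded set $W\subset C$ such that, with*
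$$\beta_n=\sqrt{\Lambda\,\omega(r_n)},\qquad e_N=\max\{e_N(\mathcal G_A),e_N(F(W))\},\qquad\mathcal N(s)=\min\{N\ge1:5e_N\le s\},$$
*the following hold for all $n$.*

*(i) $\|x^n-x^*\|\le\beta_n$, $\ \|t^n-x^*\|\le10\beta_n$ and $R(t^n)\le c_0r_n$.*

*(ii) $k_n\le c\,\varepsilon_n^{-3}\big(1+\log\frac1{r_n}\big)^2\,\mathcal N\big(\frac{r_n}{6\beta_n}\big)$.*

*(iii) If $e_N=O(N^{-a})$ for some $a>0$, then $k_n\le c'\varepsilon_n^{-3}(\beta_n/r_n)^{1/a}$, with $c'$ independent of $n$.*

**Proof.** We proceed in five steps.

**Step 1.** *If Test$(z)$ returns $g$, then $\langle g,z-p\rangle\ge r_n$ for all $p\in\Omega$. If it accepts $z$, then $R(z)\le c_0r_n$.*

The number $\mu$ is halved only when $2\mu L>1$. So there are finitely many halvings in the whole run, and $1/c_0\le\mu\le1$ throughout.

Let $p\in\Omega$. If $g=A^*u/\|u\|$, demicontractivity gives $\langle g,z-p\rangle\ge\frac{1-\gamma}2\|u\|\ge r_n$. If $g=F(\tilde z)$, pseudomonotonicity gives $\langle g,\tilde z-p\rangle\ge0$, so $\langle g,z-p\rangle\ge\langle g,z-\tilde z\rangle\ge r_n$. In particular $g\ne0$, and the inclusion $\Omega\subset K$ is preserved.

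If $z$ is accepted, then $\|Az-T(Az)\|<c_0r_n$ and
$$\begin{aligned}r_n>\langle F(\tilde z),z-\tilde z\rangle&\ge\langle F(z),z-\tilde z\rangle-\frac{\|z-\tilde z\|^2}{2\mu}\\ &=\max_{v\in C}\Big\{\langle F(z),z-v\rangle-\frac{\|z-v\|^2}{2\mu}\Big\}\ge\mu G(z).\end{aligned}$$
The last inequality follows by taking $v=z+\mu(v'-z)$ with $v'\in C$.

**Step 2.** *Search$(h)$ terminates. If $W$ contains the points $\tilde z$ that it generates, it makes at most $68\,\mathcal N(r_n/\sqrt h)$ tests.*

Since $K\subset K_n$ and $w^n=P_{K_n}(y^n)$,
$$\|z-w^n\|^2\le h\quad\forall z\in K\cap B_h.\tag{3.3}$$
Also $\|\tilde z-z\|\le\|F(z)\|$. So the points $\tilde z$ of this call lie in some bounded set $W$, and $\mathcal N$ is finite by Lemma 2.1(i). Each $z\in K$ satisfies $\langle g_i,z_i-z\rangle\ge r_n$ for all listed pairs. Thus (2.1) is feasible whenever $K\cap B_h\ne\emptyset$.

Consider a round with $5e_N\sqrt h\le r_n$. Suppose that it makes $l=17N$ cuts and that $K\cap B_h$ then still contains a point $p$. Let $J_i$ be the optimal value of (2.1) after $i$ cuts. We have $J_0\ge0$, and the sets $K\cap B_h$ decrease. Lemma 2.2 therefore gives
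$$J_l\ge34N\log\tfrac98>4N.$$

On the other hand, $\rho=r_n^2/\tau=Nr_n^2/h$ satisfies $\rho\ge le_N^2$. Let $X$ be given by Lemma 2.3 for the sets $\mathcal G_A$ and $F(W)$. Then $(p,X)$ is feasible, and (3.3) gives
$$J_l\le N+N\log16<4N.$$

This contradiction shows that no test is made after such a round. The first such $N$ is less than $2\mathcal N(r_n/\sqrt h)$. Summing $17N$ over the rounds proves the claim.

**Step 3.** *Let $\Delta_n$ be the function of Lemma 2.4 for $K=K_n$ and $p=x^*$. Iteration $n$ terminates, and*
$$h_n\le\max\{r_n^2,\,2\Delta_n(y^n)^2\},\tag{3.4}$$
$$\|t^n-y^n\|^2\le\operatorname{dist}(y^n,K_{n+1})^2+\varepsilon_n^2h_n/32.\tag{3.5}$$

Since $x^*\in K$, Search$(h)$ can report "empty" only if $x^*\notin B_h$, that is, only if $h<\Delta_n(y^n)^2$. So the doubling ends and (3.4) holds. The bisection is finite, and it preserves the inequalities
$$\|t-y^n\|^2\le\|w^n-y^n\|^2+h^+,\qquad\operatorname{dist}(y^n,K)^2\ge\|w^n-y^n\|^2+h^-.$$
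This proves (3.5).

**Step 4.** *We prove (i).*

Let (3.2) hold for $n\ge n_0$, and put $y_*^n=x^*-\varepsilon_nS(x^*)$. Choose $\Lambda\ge\max\{6c_0/\eta,\,1/\omega(1)\}$ so large that
$$\|x^n-x^*\|\le\beta_n,\qquad\|y^n-y_*^n\|\le\beta_n,\qquad\Delta_n(y_*^n)\le3\beta_n\tag{3.6}$$
for all $n\le n_0$. Concavity of $\omega$ and $r_n\le1$ give
$$r_n\le\beta_n,\qquad\beta_{n+1}^2\ge e^{-\varepsilon_n^2}\beta_n^2,\qquad\beta_n\le2\beta_{n+1}.\tag{3.7}$$
Whenever (3.6) holds, Lemma 2.4 and (3.4) yield
$$\Delta_n(y^n)\le4\beta_n,\qquad h_n\le32\beta_n^2.\tag{3.8}$$

Assume (3.6) for some $n\ge n_0$, and write $q=\eta\varepsilon_n$. By (3.2) and $\eta\le\kappa$, we have $q\le\frac12$, $\varepsilon_n^2\le q/3$ and $\kappa^2\varepsilon_n^2\le q/2$. Hence $(A_1)$ gives
$$\|y^n-y_*^n\|^2\le(1-2q+\kappa^2\varepsilon_n^2)\|x^n-x^*\|^2\le\big(1-\tfrac{3q}2\big)\|x^n-x^*\|^2.\tag{3.9}$$
By Step 1, $\omega(R(t^n))\le\omega(c_0r_n)\le c_0\beta_n^2/\Lambda\le\eta\beta_n^2/6$. Using (3.5), (3.8), (3.1) and (3.9), we obtain
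$$\begin{aligned}\Delta_{n+1}(y^n)^2&\le\|x^*-y^n\|^2-\|t^n-y^n\|^2+\varepsilon_n^2\beta_n^2\\ &=2\langle y^n-y_*^n,t^n-x^*\rangle-\|t^n-x^*\|^2+2\varepsilon_n\langle S(x^*),x^*-t^n\rangle+\varepsilon_n^2\beta_n^2\\ &\le2\langle y^n-y_*^n,t^n-x^*\rangle-\big(1-\tfrac q2\big)\|t^n-x^*\|^2+\tfrac{2q}3\beta_n^2\\ &\le\Big(\frac{1-3q/2}{1-q/2}+\frac{2q}3\Big)\beta_n^2\le\big(1-\tfrac q3\big)\beta_n^2\le\beta_{n+1}^2.\end{aligned}$$
The last inequality follows from (3.7).

Lemma 2.4 now gives $\|x^{n+1}-x^*\|\le\beta_{n+1}$. Then (3.9) at the index $n+1$ gives $\|y^{n+1}-y_*^{n+1}\|\le\beta_{n+1}$. Since $\varepsilon_{n+1}\le\varepsilon_n$, Lemma 2.4 also gives
$$\Delta_{n+1}(y_*^{n+1})\le\Delta_{n+1}(y_*^n)\le\Delta_{n+1}(y^n)+\beta_n\le3\beta_{n+1}.$$
So (3.6) and (3.8) hold for all $n$.

By (3.3), every point $z$ tested in iteration $n$, including $t^n$, satisfies
$$\|z-x^*\|\le\sqrt{h_n}+\|w^n-x^*\|\le6\beta_n+4\beta_n.$$
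This proves (i). Strong convergence follows because $r_n\to0$. All tested points lie within $10\beta_0$ of $x^*$, so one bounded set $W\subset C$ contains every point $\tilde z$ of the run. We fix this $W$.

**Step 5.** *We prove (ii) and (iii).*

For $i<n$, (3.7) gives
$$\frac{\beta_{i+1}}{r_{i+1}}\ge e^{\varepsilon_i^2/2}\frac{\beta_i}{r_i}\ge e^{\varepsilon_n^2/2}\frac{\beta_i}{r_i}.\tag{3.10}$$
In iteration $i\le n$, the doubling calls Search at most $1+\log_2(32\beta_i^2/r_i^2)$ times, and the bisection calls it at most $\lceil\log_2(32/\varepsilon_i^2)\rceil$ times. The sum is at most $c\,\varepsilon_n^{-1}(1+\log(1/r_n))$. By Step 2, (3.8) and (3.10), each call makes at most $68\,\mathcal N(r_n/(6\beta_n))$ tests. Finally, $n\varepsilon_n^2\le\log(1/r_n)$. Multiplying these bounds gives (ii).

Under the hypothesis of (iii), $\mathcal N(s)\le cs^{-1/a}$ for $0<s\le1$. The call with $h=2^jr_i^2$ then makes at most $c\,2^{j/(2a)}$ tests. Hence the doubling in iteration $i$ makes at most $c(\beta_i/r_i)^{1/a}$ tests in total. Each bisection call obeys the same bound. By (3.10),
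$$k_n\le\frac c{\varepsilon_n}\Big(\frac{\beta_n}{r_n}\Big)^{1/a}\sum_{j\ge0}e^{-j\varepsilon_n^2/(2a)}\le\frac{c'}{\varepsilon_n^3}\Big(\frac{\beta_n}{r_n}\Big)^{1/a}.\qquad■$$

**Remark 3.1.**

i) If (3.2) holds from $n=0$, one can take
$$\Lambda=\max\Big\{\frac{6c_0}\eta,\ \frac{1+\|x^0-x^*\|^2+\|S(x^*)\|^2}{\omega(1)}\Big\}.$$
The constants $c,c'$ depend only on $\Lambda$ and $\omega(1)$ and, in (iii), on the assumed bound for $e_N$.

ii) Condition (3.1) is a restriction only when $\|x-x^*\|\le4\|S(x^*)\|/\eta$. It holds with $\omega(t)=ct^\theta$, $0<\theta\le1$, in each of the following cases.

* (a) $\operatorname{dist}(x,\Omega)\le cR(x)^\theta$ on bounded subsets of $C$. Indeed, $\langle S(x^*),x^*-x\rangle\le\|S(x^*)\|\operatorname{dist}(x,\Omega)$.
* (b) $\operatorname{dist}(u,\mathrm{Fix}(T))\le c\|u-T(u)\|^\theta$ on bounded sets, and $-S(x^*)\in A^*\lambda+N_C(x^*)$ for some $\lambda\in N_{\mathrm{Fix}(T)}(Ax^*)$, where $N$ denotes the normal cone. Indeed, $\langle S(x^*),x^*-x\rangle\le\|\lambda\|\operatorname{dist}(Ax,\mathrm{Fix}(T))$ for $x\in C$. The range of $A$ need not be closed.

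**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1. Let $s_m(A)=O(m^{-\alpha})$ with $\alpha\ge0$, and suppose that*
$$v_m(F(W))=O(m^{-\alpha})\quad\text{for every nonempty bounded }W\subset C.\tag{3.11}$$
*Then*
$$R(t^n)=o\big((\varepsilon_n^3k_n)^{-\alpha-1/2}\big).$$
*If (3.1) holds with $\omega(t)=ct^\theta$, $0<\theta\le1$, then also*
$$\|x^n-x^*\|+\|t^n-x^*\|=O\Big((\varepsilon_n^3k_n)^{-(\alpha+\frac12)\frac\theta{2-\theta}}\Big).\tag{3.12}$$

**Proof.** By Lemma 2.1(i), Theorem 3.1(iii) applies with $a=\alpha+\frac12$. It gives $r_n\le c\beta_n(\varepsilon_n^3k_n)^{-a}$. The first claim follows since $\beta_n\to0$. For the second, substitute $r_n=c\beta_n^{2/\theta}$. ■

Condition (3.11) is automatic if $\alpha=0$ or if $F$ takes its values in a finite-dimensional subspace. It also holds if $F=A^*\Phi$ for a mapping $\Phi:\mathcal H_1\to\mathcal H_2$ that is bounded on bounded sets.

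For a constant step size satisfying (3.2), the factor $\varepsilon_n^3$ can be dropped. The choice $\varepsilon_n=1/\log(n+3)$ needs no knowledge of $\eta$, $\kappa$, $L$ or $\|A\|$, and gives $\varepsilon_n^3k_n\ge k_n/\log^3(k_n+2)$. Since $x^n$ is known before iteration $n$ begins, (3.12) also bounds the error available at any moment during that iteration.

We turn to the lower bound. Its proof uses the hidden-sign technique of information-based complexity [15]. A method may use $A$ without restriction, but it learns about $T$ only by evaluating it at points of its choice.

**Theorem 3.2.** *Let $A$ be any bounded linear operator, and let $C=\mathcal H_1$, $F=0$ and $S=I$. Let $\omega$ be a modulus, let $M\ge1$ be an integer, and let $D>0$ satisfy*
$$D^2\le\omega\Big(\frac{s_{4M}(A)\,D}{4\sqrt M}\Big).$$
*Consider a deterministic or randomized method that returns a point $\hat x$ after at most $M$ evaluations of $T$. Then there is a mapping $T$ satisfying $(A_4)$ with $\gamma=0$ such that $\Omega\ne\emptyset$, $\|x^*\|=D$, condition (3.1) holds with $\omega$ and $\eta=1$, and*
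$$\mathbb E\|\hat x-x^*\|^2\ge D^2/2.$$

**Proof.** Put $m=4M$ and $\rho=s_m(A)D/(2\sqrt m)$. Then $D^2\le\omega(\rho)$, so $\rho>0$. By the definition of $s_m(A)$, there are orthonormal systems $\psi_1,\dots,\psi_m\in\mathcal H_2$ and $\varphi_1,\dots,\varphi_m\in\mathcal H_1$ such that
$$A^*\psi_i=\sigma_i\varphi_i,\qquad\sigma_i\ge s_m(A)/2.$$

**Step 1.** *The instances.* For $\xi\in\{-1,1\}^m$, put
$$Q_i=\{u\in\mathcal H_2:\langle u,\psi_i\rangle=\xi_i\sigma_iD/\sqrt m\},\qquad Q=\bigcap_{i=1}^mQ_i.$$
If $\xi_i\langle u,\psi_i\rangle\le0$ for some $i$, let $T(u)=P_{Q_i}(u)$ for the least such $i$. Otherwise let $T(u)=P_Q(u)$.

In the first case $\|u-T(u)\|\ge\rho$, and in the second $\|u-T(u)\|=\operatorname{dist}(u,Q)$. Hence $\mathrm{Fix}(T)=Q$ and $T$ is demi-closed at zero. Each value $T(u)$ is a projection of $u$ onto a closed convex set containing $Q$, so $T$ is $0$-demicontractive. The solution of (1.1) is
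$$x^*=\frac D{\sqrt m}\sum_i\xi_i\varphi_i.$$

**Step 2.** *Condition (3.1) holds.* We always have $\langle x^*,x^*-x\rangle-\frac14\|x-x^*\|^2\le D^2$. This settles the case $R(x)\ge\rho$. If $R(x)<\rho$, then
$$R(x)^2=\operatorname{dist}(Ax,Q)^2=\sum_i\sigma_i^2\langle x-x^*,\varphi_i\rangle^2.$$
By the Cauchy–Schwarz inequality and the concavity of $\omega$,
$$\langle x^*,x^*-x\rangle\le\frac{2D}{s_m(A)}R(x)\le\frac{D^2}\rho R(x)\le\omega(R(x)).$$

**Step 3.** *The error.* Draw $\xi$ uniformly, and expose its coordinates in order, only as they are needed. If a query $u$ satisfies $\xi_i\langle u,\psi_i\rangle\le0$ for an exposed index $i$, the answer is already determined. Otherwise expose further signs until one satisfies this inequality or none remains. The answer is then a function of the exposed signs.

Each newly exposed sign ends this process with probability at least $\frac12$. So $M$ queries expose at most $2M=m/2$ signs in expectation. Given the exposed signs and the random choices of the method, the other signs are independent and uniform. Each of them contributes at least $D^2/m$ to the conditional expectation of $\|\hat x-x^*\|^2$. The average of $\mathbb E\|\hat x-x^*\|^2$ over $\xi$ is therefore at least $D^2/2$, and some $\xi$ attains this bound. ■

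For $\omega(t)=t^\theta$ we can take $D=\big(s_{4M}(A)/(4\sqrt M)\big)^{\theta/(2-\theta)}$. If $s_m(A)\asymp m^{-\alpha}$, this has the order $M^{-(\alpha+1/2)\theta/(2-\theta)}$ found in (3.12). By Remark 3.1(i), Algorithm 3.1 with $x^0=0$ and $\varepsilon_n\equiv1/5$ satisfies (3.12) with a single constant on all these instances with $D\le1$. So the order in (3.12) is the optimal worst-case order. Without any assumption on the singular values, we have the following comparison.

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1, with $F=0$. Let $M_n$ be the least integer $M\ge1$ such that $s_{4M}(A)/\sqrt M<4r_n/\sqrt{\omega(r_n)}$. Then $\|x^n-x^*\|^2\le\Lambda\,\omega(r_n)$ and*
$$k_n\le c\,\varepsilon_n^{-3}\big(1+\log\tfrac1{r_n}\big)^3M_n.$$
*Conversely, if $1\le M<M_n$, every method that evaluates $T$ at most $M$ times has mean squared error at least $\omega(r_n)/2$ on some instance of Theorem 3.2 with the same $A$ and $\omega$.*

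**Proof.** The last claim is Theorem 3.2 with $D=\sqrt{\omega(r_n)}$. For the bound on $k_n$, fix an integer $q\ge\max\{4,120^2\Lambda\}$. Then
$$\frac{s_{qM_n}(A)}{\sqrt{qM_n}}\le\frac{r_n}{30\beta_n}.$$
Choose an integer $j\ge1$ with $j\le c(1+\log(1/r_n))$ and $2^{-j}\|A\|\le r_n/(30\beta_n)$. Lemma 2.1(iii) gives $\mathcal N(r_n/(6\beta_n))\le jqM_n$. Now apply Theorem 3.1(ii). ■

## 4. Illustrations

The following comparisons with (1.2) are analytic; we report no numerical experiments. In both examples $S=I$, and Algorithm 3.1 is run with $\varepsilon_n\equiv1/5$.

**Example 4.1.** Let $\mathcal H_1=\mathcal H_2=L^2(0,1)$ and $(Ax)(s)=\int_0^sx(t)\,dt$. Then $s_m(A)=2/((2m-1)\pi)$, so $\alpha=1$.

First let $F(x)=A^*\Phi(Ax)$ with $\Phi$ monotone and Lipschitz continuous. Then $(A_2)$ and (3.11) hold. Since $A$ is compact, $F$ maps weakly convergent sequences to norm convergent ones, which gives $(A_3)$. For every $C$ and every $T$ satisfying $(A_4)$ with $\Omega\ne\emptyset$, Corollary 3.1 yields
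$$t^n\to x^*,\qquad R(t^n)=o(k_n^{-3/2}).$$

Now let $F=0$ and $C=\mathcal H_1$. Suppose that $\mathrm{Fix}(T)$ has nonempty interior, that $0\notin\mathrm{Fix}(T)$, and that $\operatorname{dist}(u,\mathrm{Fix}(T))\le c\|u-T(u)\|$ for all $u$. The range of $A$ is dense, so it meets the interior of $\mathrm{Fix}(T)$. The chain rule for normal cones then provides the multiplier in Remark 3.1(ii)(b), with $\theta=1$. Hence
$$\|x^n-x^*\|=O(k_n^{-3/2}).$$
Here $S(x^*)=x^*\ne0$. By (1.3), the error of (1.2) after $k$ evaluations is not $O(k^{-p})$ for any $p>1$, whatever its admissible parameters.

**Example 4.2** ([1, Example 4.1], [11])**.** In $\mathbb R^4$, let $a=(12,-4,4,-4)^T$ and
$$C=\{x:\langle a,x\rangle\ge9\},\qquad F(x)=(\sin\|x\|+2)a,\qquad Ax=(x_1+x_3+x_4,\ x_2+x_3-x_4)^T.$$
Let $T(u)=u$ if $u_1\le0$, and $T(u)=(-2u_1,u_2)^T$ otherwise.

For $x\in C$, let $d$ be the distance from $x$ to the hyperplane $\mathrm{Sol}(C,F)=\{z:\langle a,z\rangle=9\}$. Taking $z=x-\min\{d,1\}a/\|a\|$ in the definition of $G$ gives $G(x)\ge\min\{d,1\}$. Also $\|Ax-T(Ax)\|=3\max\{x_1+x_3+x_4,0\}$. By Hoffman's error bound for polyhedra, Remark 3.1(ii)(a) applies with $\theta=1$.

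Lemma 2.1(ii) and Theorem 3.1(ii) give $k_n\le c(1+\log(1/r_n))^3$. Therefore
$$\|x^n-x^*\|=O\big(\exp(-ck_n^{1/3})\big).$$
Since $x^*=(\frac12,-\frac14,0,-\frac12)^T\ne0$, the errors of (1.2) on this problem are not summable.

## 5. Conclusion

Under the assumptions of [1], Algorithm 3.1 converges strongly to the solution of (1.1). Its number of evaluations is controlled by the singular values of $A$ and by the compactness of $F$, although it is told neither. For $F=0$, a Hölder modulus and a small constant step size, this number has the optimal worst-case order when the singular values have exact polynomial order. For every other bounded $A$ it is optimal up to logarithmic factors. We have not shown that the dependence on a nonzero $F$ is optimal, and our bounds do not include the work of solving the convex subproblems.
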